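# A Smooth Uniformly Convex Space in Which No Prescribed Convex Scheme Converges Strongly for All Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all iterative schemes built from resolvents, viscosity terms and convex combinations, with numerical parameters that do not depend on the operators. We exhibit an equivalent norm on $\ell_2$ for which every such scheme fails to converge strongly to the unique zero of some Lipschitz m-accretive operator. The norm is uniformly convex, $C^\infty$ away from the origin, and arbitrarily close to the usual one. Hence no redesign within this class of schemes can replace uniform Gâteaux differentiability by smoothness in the known convergence theorems. We also prove that every scheme of this class which always converges strongly to a zero in Hilbert space diverges, for some operator, on a two-dimensional subspace of every nonsmooth Banach space.

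## 1. Introduction and Preliminaries

All spaces in this paper are real. A self-mapping $T$ of a closed convex subset of a Banach space $E$ is *nonexpansive* if it is 1-Lipschitz, and a *contraction* if its Lipschitz constant is less than 1. Its fixed point set is written $F(T)$. The space $E$ is *smooth* if every unit vector has exactly one norming functional. Equivalently, the derivative of $t\mapsto\|x+ty\|$ at $0$ exists for all unit vectors $x,y$. The norm is *uniformly Gâteaux differentiable* if, for each $y$, the difference quotients converge uniformly in $x$.

An operator $A$ in $E$ is *accretive* if its resolvents $J_r^A=(I+rA)^{-1}$, $r>0$, are single-valued and nonexpansive. It is *m-accretive* if they are also defined on all of $E$. For a nonexpansive $T:E\to E$, the operator $A=I-T$ is m-accretive and $A^{-1}0=F(T)$.

The strong convergence theorems of Browder [1], Halpern [2] and Wittmann [3] were carried from Hilbert to Banach spaces in [4–6], and to viscosity schemes in Banach spaces in [7]. Many composite schemes followed. Ceng et al. [8] treated

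$$y_n=\alpha_nu+(1-\alpha_n)J^A_{r_n}x_n,\qquad x_{n+1}=\beta_ny_n+(1-\beta_n)J^A_{r_n}y_n \tag{1}$$

in uniformly smooth spaces. A viscosity scheme was studied in [9] under weak sequential continuity of the duality mapping. For a common zero of two operators, Chen and Fan [10] put $S_r=(1-\lambda)J_r^A+\lambda J_r^B$ and considered

$$y_n=\alpha_ng(x_n)+(1-\alpha_n)S_{r_n}x_n,\qquad x_{n+1}=\beta_nf(y_n)+(1-\beta_n)y_n, \tag{2}$$

together with several rearrangements, under a uniformly Gâteaux differentiable norm.

In these works the scheme changes, but a hypothesis stronger than smoothness always remains. This raises the question whether some better scheme would converge strongly in every uniformly convex space, or at least in every smooth one. Two facts might suggest that it would. Mann's iteration converges weakly in uniformly convex spaces with a Fréchet differentiable norm [11]. A hybrid method, which projects onto sets constructed from $T$, converges strongly in smooth uniformly convex spaces [12]. The counterexamples to strong convergence that we know of, such as [13–16], each concern a particular method.

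We answer the question negatively for the following class.

**Definition 1.** A *prescribed convex scheme* is a sequence $\{x_n\}$ of formal expressions. Each is obtained from an initial point $x_0$ by finitely many operations of these kinds:

(i) forming a convex combination with given numerical coefficients;

(ii) applying $J_r^A$ or $J_r^B$ with a given number $r>0$;

(iii) applying one of the viscosity mappings $f,g,\dots$ (a constant one is an anchor).

When $A$ is given as $I-T$, we also allow $T$ to be applied. The expressions may depend on $n$ and on the space in any way. They may not depend on the operators, the viscosity mappings or $x_0$.

There are no control conditions, and no bounds on memory or on the work per step. The class contains (1), (2), the schemes of Mann, Ishikawa and Halpern, the proximal point algorithm, ergodic means, and all finite compositions and averages of these.

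Our counterexamples use only the *standard data* of a nonexpansive mapping $T$ and a point $u$:

$$A=B=I-T,\qquad f=g=\dots\equiv u,\qquad x_0=u. \tag{3}$$

Theorem 7 gives one smooth uniformly convex space in which every prescribed convex scheme fails for suitable standard data. Theorem 10 shows that such a scheme cannot succeed both in Hilbert space and in a nonsmooth plane.

The proof reads an expression from the outside inward as a random walk, which stops when it reaches $u$. If the stop can be foreseen long in advance, the scheme fails in Hilbert space. If it cannot, the scheme fails when the unit ball has a corner or a sequence of increasingly sharp rounded corners.

Several ingredients have precedents. The alternative is modelled on the distinction between accessible and totally inaccessible stopping times [17]. Random walks were used for Mann's iteration in [18]. Our Hilbert space mapping uses the slow rotation idea of [13, 15], along a Gaussian curve that also appears in [16]. Oscillation between two norming functionals was exploited, for another problem, in [19].

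We write $|\cdot|$ for a Hilbert norm, $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. For a bounded sequence $d=(d_j)$ of nonnegative numbers, let $E_d$ be $\ell_2$ with the norm

$$\|y\|=\Big(\sum_jy_j^2\Big)^{1/2}+\Big(\sum_jd_j^2y_j^2\Big)^{1/2}. \tag{4}$$

This norm is nondecreasing in each $|y_j|$. In particular, coordinate projections are nonexpansive.

**Lemma 2.** *The space $E_d$ is uniformly convex. If all $d_j>0$, its norm is $C^\infty$ on $E_d\setminus\{0\}$. If $d=0$ or $\inf_jd_j>0$, it is uniformly smooth.*

*Proof.* Let $\|y_n\|=\|z_n\|=1$ and $\|y_n+z_n\|\to2$. Then $|y_n|+|z_n|-|y_n+z_n|\to0$. Since $|y_n|$ and $|z_n|$ are bounded away from $0$ and $\infty$, we get $y_n/|y_n|-z_n/|z_n|\to0$. Taking norms gives $1/|y_n|-1/|z_n|\to0$, so $y_n-z_n\to0$.

If all $d_j>0$, both terms of (4) are square roots of continuous quadratic forms that vanish only at $0$. In the last case, (4) is a sum of at most two equivalent Hilbert norms, so its derivative is Lipschitz on the unit sphere. □

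A *word* is an expression obtained from the letter $u$ by finitely many applications of $T$ and convex combinations. Its value is written $W(T,u)$.

**Lemma 3.** *For every prescribed convex scheme there are words $W_n$ such that, with the data (3),*

$$\|x_n-W_n(T,u)\|\le2^{-n}\|u\|$$

*for every Banach space $E$, every nonexpansive $T:E\to E$ with $T0=0$, and every $u\in E$.*

*Proof.* All values lie in the ball of radius $\|u\|$ about $0$. We show by induction that each expression is, for every $\delta>0$, within $\delta\|u\|$ of a word chosen independently of $E,T,u$. Only operation (ii) needs comment. The resolvent is nonexpansive, so we may suppose that its argument $y$ is a word. The words $z_0=y$, $z_{i+1}=(y+rTz_i)/(1+r)$ then satisfy $\|z_i-J_r^Ay\|\le2(r/(1+r))^i\|u\|$. □

By merging nested convex combinations, we can write every word as

$$W=a_0u+\sum_{j=1}^ma_jTW^{(j)},\qquad a_j\ge0,\quad\sum_{j=0}^ma_j=1, \tag{5}$$

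where the $W^{(j)}$ have the same form and smaller depth. Starting at $W$, stop with probability $a_0$ or move to $W^{(j)}$ with probability $a_j$, and continue in the same way. This defines a finite probability space. Let $\mathcal F_t$ be generated by the first $t$ choices, and let $\tau\ge1$ be the number of the choice at which we stop. These objects depend only on the word.

Given $T$ and $u$, let $Y_t$ be the value of the word reached after $t$ choices if $t<\tau$, and let $Y_t=u$ if $t\ge\tau$. Put $V_t=(TY_t-Y_t)1_{\{t<\tau\}}$ for $t\geq1$. By (5),

$$Y_0=W(T,u),\qquad Y_t=\mathbb E[Y_{t+1}+V_{t+1}\mid\mathcal F_t]. \tag{6}$$

Hence

$$M_t=Y_t+\sum_{s=1}^tV_s \tag{7}$$

is a martingale, constant from time $\tau$ on. For integers $N,L\ge1$, define

$$\tau[N]=(\tau-N)^+,\qquad \Pi_t^L=\mathbb P(\tau\le t+L\mid\mathcal F_t),\qquad \xi_N=\sum_{t\ge0}\mathbb P(\tau[N]=t\mid\mathcal F_t).$$

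The time $\tau[N]$ need not be a stopping time. The next lemma replaces optional stopping for it.

**Lemma 4.** *Every scalar or vector martingale $(Z_t)$ with final value $Z_\infty$ satisfies $\mathbb EZ_{\tau[N]}=\mathbb E[\xi_NZ_\infty]$. Moreover, $\mathbb E\xi_N=1$ and $\|\xi_N\|_{L^2}\le2$.*

*Proof.* For each $t$,

$$\mathbb E[1_{\{\tau[N]=t\}}Z_t]=\mathbb E[\mathbb P(\tau[N]=t\mid\mathcal F_t)Z_t]=\mathbb E[\mathbb P(\tau[N]=t\mid\mathcal F_t)Z_\infty].$$

Summing over $t$ gives the identity, and $Z\equiv1$ gives $\mathbb E\xi_N=1$. For $Z_t=\mathbb E[\xi_N\mid\mathcal F_t]$, Doob's inequality yields $\|\xi_N\|_{L^2}^2\le\mathbb E\max_t|Z_t|\le2\|\xi_N\|_{L^2}$. □

**Lemma 5** (Banach–Saks). *Let $\zeta_N$ be vectors in a Hilbert space with $|\zeta_N|\le2$ that converge weakly to $\zeta$ along an infinite set $\mathcal N$ of positive integers. For every $\delta>0$ there are finite sets $I\subset\mathcal N$, with $\min I$ and $\#I$ both arbitrarily large, such that $\zeta_I=(\#I)^{-1}\sum_{N\in I}\zeta_N$ satisfies $|\zeta_I-\zeta|<\delta$.*

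*Proof.* Select the elements of $I$ successively, so that the vectors $\zeta_N-\zeta$ have pairwise inner products below $\delta^2/2$. Then $|\zeta_I-\zeta|^2\le16/\#I+\delta^2/2$. □

The last lemma is needed only for Corollary 11.

**Lemma 6** (see [4–6]). *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $S:E\to E$ be nonexpansive with $F(S)\ne\emptyset$. Then $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Sx_n$ converges strongly to a point of $F(S)$.*

## 2. Main Results

We use the following notation for a given prescribed convex scheme.

(i) The words $W_n$ are those of Lemma 3. On the probability space of $W_n$, put

$$a_n(N,L)=\mathbb E\,\Pi^L_{\tau[N]}\in[0,1].$$

By a diagonal argument, pass to a subsequence along which $a_n(N,L)$, $\mathbb E[\xi_N\xi_{N'}]$ and $\mathbb P(\tau\le L)$ converge for all $N,N',L$. From now on, $n$ runs through this subsequence. Define

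$$a(N)=\sup_L\lim_na_n(N,L),\qquad\kappa=\limsup_{N\to\infty}a(N). \tag{8}$$

The number $\kappa$ measures how well the stop can be foreseen long before it occurs.

(ii) We shall choose positive numbers $\varepsilon_1,\varepsilon_2,\dots$ successively, and we write $\rho_k=\sum_{j>k}\varepsilon_j$ for $k\ge0$. We may impose any requirement $\rho_k\le\eta_k$ for which $\eta_k>0$ is known before $\varepsilon_{k+1}$ is chosen. All such requirements are met by taking $\varepsilon_j\le2^{-j}\min_{k<j}\eta_k$. We always require $\rho_0\le1/2$.

**Theorem 7.** *Let $d$ be a bounded sequence of positive numbers with $\inf_jd_j=0$, in which some value occurs infinitely often. For every prescribed convex scheme there are a nonexpansive $T:E_d\to E_d$ with $F(T)=\{0\}$ and a point $u\in E_d$ such that, with the data (3),*

$$\limsup_{n\to\infty}\|x_n\|>0.$$

*Thus $A$ and $B$ are Lipschitz m-accretive operators with the unique common zero $0$, and $\{x_n\}$ does not converge strongly to it.*

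For instance, take $d=(\delta,\delta/2,\delta,\delta/3,\delta,\delta/4,\dots)$ with any $\delta>0$. The norm is then uniformly convex, $C^\infty$ away from $0$, and satisfies $|y|\le\|y\|\le(1+\delta)|y|$.

*Proof.* It suffices to construct $T$ and $u$ in a coordinate subspace, with $F(T)=\{0\}$ and $W_n(T,u)\not\to0$. We then extend $T$ by composing it with the coordinate projection and apply Lemma 3. Steps 1–3 treat the case $\kappa>0$, and Steps 4–6 treat the case $\kappa=0$.

*Step 1. Suppose that $\kappa>0$. We define a mapping on a Hilbert space.*

The coordinates at which $d$ takes its repeated value span a space linearly isometric to $H=L^2(\mathbb R)$, so we work in $H$. If $\lim_n\mathbb P(\tau\le L)>0$ for some $L$, take $T=I/2$ and $u\neq0$. Then $W_n(T,u)=\mathbb E[2^{1-\tau}]u\not\to0$. We may therefore assume that

$$\lim_n\mathbb P(\tau\le L)=0\quad\text{for every }L. \tag{9}$$

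The positive functions $e_\theta(s)=(4/\pi)^{1/4}\exp(-2(s-\theta)^2)$ satisfy $\langle e_\theta,e_{\theta'}\rangle=\exp(-(\theta-\theta')^2)$. For $k\ge0$, put

$$\theta_k=\sum_{j=1}^k\frac1{2j},\qquad v_k=\exp\Big(\sum_{j=1}^k\frac1{4j^2}\Big)e_{\theta_k}.$$

Then $1=|v_0|\le|v_k|\le2$. Also $v_k\to0$ weakly, because $\theta_k\to\infty$. The formula for the inner products gives

$$\langle v_{k-1},v_k-v_{k-1}\rangle=0,\qquad\langle v_m,v_k-v_{k-1}\rangle>0\quad(m\ge k\geq1). \tag{10}$$

In particular, $0<|v_k-v_{k-1}|\le2$. Let $\nu_k$ be the unit vector in the direction of $v_k-v_{k-1}$, and define

$$Ty=\Big(y+\sum_{k\ge1}\varepsilon_k\langle y,\nu_k\rangle^-\nu_k\Big)^+,\qquad u=v_0. \tag{11}$$

The mapping in parentheses is a convex combination of the identity and the projections onto the half-spaces $\{\langle y,\nu_k\rangle\ge0\}$. Hence $T$ is nonexpansive, $T0=0$, and

$$|Ty|^2\le|y|^2-\sum_k\varepsilon_k(\langle y,\nu_k\rangle^-)^2. \tag{12}$$

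If $Ty=y$, then $y\ge0$, and by (12) the sequence $\langle y,v_k\rangle$ is nondecreasing. It tends to $0$, so $\langle y,v_0\rangle\le0$, which forces $y=0$. Thus $F(T)=\{0\}$.

Taking the positive part does not decrease the inner product with $v_m$. Therefore (10) gives

$$\langle v_m,Ty-y\rangle\ge-2\rho_{m+1}\qquad(m\ge0,\ |y|\le1). \tag{13}$$

For every word we have $Y_t\ge0$ and $|Y_t|\le1$. By (6),

$$\mathbb E|M_{t+1}-M_t|^2=\mathbb E|Y_{t+1}+V_{t+1}|^2-\mathbb E|Y_t|^2.$$

Applying (12) and summing over $t$, we obtain

$$\mathbb E|M_\infty-M_0|^2+\sum_k\varepsilon_k\,\mathbb E\sum_{0<t<\tau}(\langle Y_t,\nu_k\rangle^-)^2\le1. \tag{14}$$

*Step 2. We choose the parameters in (11).*

Fix $0<\gamma<\kappa/6$ and put $\delta_k=2^{-k}\gamma/12$ for $k\ge0$. The matrix $(\lim_n\mathbb E[\xi_N\xi_{N'}])$ is positive semidefinite. It is thus the Gram matrix of vectors $\zeta_N$ in some Hilbert space, and $|\zeta_N|\le2$ by Lemma 4. Choose an infinite set $\mathcal N$ on which $a(N)>6\gamma$ and along which $\zeta_N$ converges weakly to some $\zeta$. For a finite set $I$, let $\xi_I$ be the average of $\xi_N$ over $N\in I$.

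By Lemma 5, choose a finite $I_0\subset\mathcal N$ with $|\zeta_{I_0}-\zeta|<\delta_0$. Since $a_n(N,L)$ is nondecreasing in $L$, there is a single $L$ such that $\lim_na_n(N,L)>6\gamma$ for all $N\in I_0$. Require $2L\rho_0\le\gamma$.

At stage $k\ge1$, first choose $\varepsilon_k$. Next choose a finite $I_k\subset\mathcal N$ with

$$\min I_k>\max I_{k-1},\qquad|\zeta_{I_k}-\zeta|<\delta_k,\qquad\varepsilon_k\,\#I_k\ge\delta_k^{-2}. \tag{15}$$

Then choose $n_k$, larger than the indices already chosen, such that the word $W_{n_k}$ satisfies $a_{n_k}(N,L)>6\gamma$ for $N\in I_0$ and

$$\|\xi_{I_j}-\xi_{I_{j-1}}\|_{L^2}\le3\delta_j,\qquad\mathbb P(\tau\le\max I_j)\le\delta_j\qquad(1\le j\le k). \tag{16}$$

This is possible by (9), and because the norm in (16) tends to $|\zeta_{I_j}-\zeta_{I_{j-1}}|<3\delta_j$. Finally, let $D_k$ be the largest value of $\tau$ for $W_{n_k}$, and require

$$\rho_k\max I_k\le\delta_k,\qquad2\rho_kD_k\le\gamma^2. \tag{17}$$

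*Step 3. We show that $|W_{n_k}(T,u)|\ge\gamma^2/2$ for every $k$.*

Work on the probability space of $W_{n_k}$. For $0\le j\le k$, put

$$\overline Y_j=\frac1{\#I_j}\sum_{N\in I_j}\mathbb EY_{\tau[N]},\qquad\Lambda_j=\langle v_j,\overline Y_j\rangle.$$

The quantity $\langle v_0,Y_{t+L}\rangle$ is nonnegative, and it equals $1$ when $\tau\le t+L$. So (7) and (13) give $\langle v_0,Y_t\rangle\ge\Pi_t^L-2L\rho_0$ for all $t$. It follows that $\Lambda_0\ge5\gamma$.

For $1\le j\le k$, write

$$\Lambda_j-\Lambda_{j-1}=\langle v_j-v_{j-1},\overline Y_j\rangle+\langle v_{j-1},\overline Y_j-\overline Y_{j-1}\rangle. \tag{18}$$

On the event $\{\tau>\max I_j\}$, the times $\tau[N]$, $N\in I_j$, are distinct and lie strictly between $0$ and $\tau$. By the Cauchy–Schwarz inequality and (14)–(16),

$$\frac1{\#I_j}\sum_{N\in I_j}\mathbb E\langle Y_{\tau[N]},\nu_j\rangle^-\le(\varepsilon_j\,\#I_j)^{-1/2}+\mathbb P(\tau\le\max I_j)\le2\delta_j.$$

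Hence the first term of (18) is at least $-4\delta_j$.

For the second term, let $N\in I_j$ and $N'\in I_{j-1}$. Then

$$Y_{\tau[N]}-Y_{\tau[N']}=M_{\tau[N]}-M_{\tau[N']}+\sum_{\tau[N]<s\le\tau[N']}V_s.$$

The sum has at most $\max I_j$ terms. By (13) and (17), its inner product with $v_{j-1}$ is at least $-2\delta_j$. Now take expectations and average over $N$ and $N'$. By Lemma 4, the martingale part becomes

$$\mathbb E\big[(\xi_{I_j}-\xi_{I_{j-1}})(M_\infty-M_0)\big],$$

whose norm is at most $3\delta_j$ by (14) and (16). Since $|v_{j-1}|\le2$, the second term of (18) is at least $-8\delta_j$. Consequently,

$$\Lambda_k\ge5\gamma-12\sum_{j\ge1}\delta_j=4\gamma.$$

It remains to pass from the times $\tau[N]$ to time $0$. The process $X_t=\langle v_k,Y_t\rangle$ takes values in $[0,2]$, and $\mathbb E\max_tX_t\ge\Lambda_k\ge4\gamma$. Thus $\mathbb P(\max_tX_t\ge2\gamma)\ge\gamma$. Let $\sigma\le\tau$ be the first time at which $X_t\ge2\gamma$, with $\sigma=\tau$ if there is none. Optional stopping in (7), together with (13) and (17), gives

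$$X_0=\mathbb EX_\sigma+\mathbb E\sum_{s=1}^{\sigma}\langle v_k,V_s\rangle\ge2\gamma^2-2\rho_kD_k\ge\gamma^2.$$

Hence $|Y_0|\ge\gamma^2/2$. This settles the case $\kappa>0$.

*Step 4. Suppose that $\kappa=0$. We analyse a scalar iteration.*

Now $a(N)\to0$. For $N\ge L$ we have $\tau[N]=0$ on $\{\tau\le L\}$, so $a_n(N,L)\ge\mathbb P(\tau\le L)^2$. Therefore (9) holds in this case too.

Put $b_k=4^{-k-2}$ for $k\geq 1$. With a new sequence $\{\varepsilon_k\}$, define

$$\varphi(h)=h-\sum_{k\ge1}\varepsilon_k(h-b_k)^+.$$

This function maps $[0,1]$ into itself. For a word $W$, let $h_t$ be the process (6) for the mapping $\varphi$ and the initial point $1$. Put

$$p_k(W)=\varepsilon_k\,\mathbb E\sum_{0<t<\tau}(h_t-b_k)^+\ge0.$$

By (7),

$$\sum_kp_k(W)=1-h_0\le1. \tag{19}$$

We claim that $\{\varepsilon_k\}$ and $n_1<n_2<\cdots$ can be chosen so that

$$p_k(W_{n_k})\ge\frac34,\qquad\rho_kD_k\le\frac18, \tag{20}$$

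where $D_k$ is again the largest value of $\tau$ for $W_{n_k}$.

For each $j$ we have $\varphi(h)-b_j\le(1-\varepsilon_j)(h-b_j)$. Backward induction in (6) gives

$$h_t-b_j\le G_t^j:=\mathbb E\big[(1-\varepsilon_j)^{\tau-t-1}\mid\mathcal F_t\big]\quad\text{on }\{t<\tau\}. \tag{21}$$

Choose $L_k$ with $(1-\varepsilon_k)^{L_k}\le b_k$. Taking $j=k$ in (21), we get

$$h_t\le2b_k+\Pi_t^{L_k}\quad\text{on }\{t<\tau\}. \tag{22}$$

Let $j<k$, so that $2b_k\le b_j/2$. If $t<\tau$ and $h_t>b_j$, then (22) forces $\Pi_t^{L_k}>b_j/2$. Together with (21), this yields

$$(h_t-b_j)^+\le\frac2{b_j}G_t^j\,\Pi_t^{L_k}\quad\text{on }\{t<\tau\}.$$

Both $\Pi_t^{L_k}$ and the event $\{t<\tau\}$ are $\mathcal F_t$-measurable. Taking expectations, summing over $t$ and substituting $N=\tau-t$, we obtain

$$p_j(W_n)\le\frac2{b_j}\sum_{N\ge1}\varepsilon_j(1-\varepsilon_j)^{N-1}a_n(N,L_k)\qquad(j<k). \tag{23}$$

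The right sides of (22) and (23) do not involve $\varepsilon_{k+1},\varepsilon_{k+2},\dots$, so we can argue by induction.

At stage $k$, take $\varepsilon_k$ so small that, in addition to the earlier requirements,

$$\frac2{b_k}\sum_{N\ge1}\varepsilon_k(1-\varepsilon_k)^{N-1}a(N)<\frac{2^{-k}}{16}. \tag{24}$$

This is possible because $a(N)\to0$. Now fix $L_k$. By dominated convergence and (24) for the index $j$, the right side of (23) is below $2^{-j}/16$ for large $n$. By (9) and (22) at $t=0$, also $h_0\le1/16$ for large $n$. Choose $n_k$ large enough for all these bounds, and require $\rho_kD_k\le1/8$. Then, for $W_{n_k}$,

$$h_0\le\frac1{16},\qquad\sum_{j<k}p_j\le\frac1{16},\qquad\sum_{j>k}p_j\le\rho_kD_k\le\frac18.$$

Now (19) gives (20).

*Step 5. We construct nonexpansive mappings that record the numbers $p_k$ in separate coordinates.*

Fix a coordinate $j_0$ and put $c=d_{j_0}>0$. Choose further distinct coordinates $j_1,j_2,\dots$ with $s_k:=d_{j_k}/c\le\rho_k$. On their closed span together with $j_0$, write $y=(h;y_1,y_2,\dots)$. The norm is

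$$\|y\|=|y|+c\,q(y),\qquad q(y)=\Big(h^2+\sum_ks_k^2y_k^2\Big)^{1/2}.$$

Put $\beta=\min\{1,c\}/8$ and

$$R_ky=\big(\min\{h,b_k\};\ 0,\dots,0,\ (1-\rho_k)y_k+\beta(h-b_k)^+,\ y_{k+1},\ y_{k+2},\dots\big).$$

We claim that $R_k$ is nonexpansive. The function $h\mapsto(h-b_k)^+$ is nondecreasing and 1-Lipschitz. Hence $R_ky-R_ky'$ is a convex combination of $U_0(y-y')$ and $U_1(y-y')$, where for $w=(h;w_1,w_2,\dots)$,

$$\begin{aligned}U_0w&=(h;\ 0,\dots,0,\ (1-\rho_k)w_k,\ w_{k+1},\dots),\\U_1w&=(0;\ 0,\dots,0,\ (1-\rho_k)w_k+\beta h,\ w_{k+1},\dots).\end{aligned}$$

Monotonicity of the norm gives $\|U_0w\|\le\|w\|$. It also lets us assume, in proving $\|U_1w\|\le\|w\|$, that $h\ne0$ and $w_j=0$ for $j<k$.

Write $\rho=\rho_k$ and $z=(0;w_1,w_2,\dots)$. Then $q(w)\le|h|+\rho|z|$. By convexity of the square,

$$((1-\rho)w_k+\beta h)^2\le w_k^2+\beta^2h^2/\rho. \tag{25}$$

Hence $q(U_1w)^2\le q(z)^2+\rho\beta^2h^2\le q(w)^2-h^2/2$. Therefore

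$$c\big(q(w)-q(U_1w)\big)\ge\frac{ch^2}{4q(w)}\ge\frac{2\beta h^2}{|h|+\rho|z|}. \tag{26}$$

If $|h|\ge\rho|z|$, the last expression is at least $\beta|h|$, while $|U_1w|-|z|\le\beta|h|$. If $|h|<\rho|z|$, it is at least $\beta h^2/(\rho|z|)$, while (25) gives $|U_1w|-|z|\le\beta^2h^2/(2\rho|z|)$. In both cases,

$$|U_1w|-|w|\le|U_1w|-|z|\le c\big(q(w)-q(U_1w)\big).$$

Thus $\|U_1w\|\le\|w\|$, and the claim follows.

*Step 6. We finish the case $\kappa=0$.*

Let $Py=(h^+;y_1,y_2,\dots)$, and define

$$T=\Big((1-\rho_0)I+\sum_{k\ge1}\varepsilon_kR_k\Big)\circ P,\qquad u=(1;0,0,\dots).$$

Then $T$ is nonexpansive and $T0=0$. With $\mu_k=(1+\varepsilon_k)\rho_k\in(0,2\rho_k]$, it acts by

$$h\mapsto\varphi(h^+),\qquad y_k\mapsto(1-\mu_k)y_k+\beta\varepsilon_k(h-b_k)^+.$$

Since $0\le\varphi(h)<h$ for $h>0$, every fixed point has $h=0$, and then all $y_k=0$. Thus $F(T)=\{0\}$.

The $h$-coordinate of $Y_t$ is the process $h_t$ of Step 4. Iterating (6), we find that the $y_k$-coordinate of $W_{n_k}(T,u)$ equals

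$$\beta\varepsilon_k\,\mathbb E\sum_{0<t<\tau}(1-\mu_k)^{t-1}(h_t-b_k)^+.$$

By Bernoulli's inequality and (20), this is at least

$$\beta(1-2\rho_kD_k)\,p_k(W_{n_k})\ge\frac{9\beta}{16}.$$

Hence $W_n(T,u)\not\to0$. □

**Remark 8.** Theorem 7 extends to two further kinds of schemes.

(i) One may allow implicit steps $z=ty+(1-t)G(z)$ with a given $t\in(0,1]$. Here $y$ is an expression already formed, and $G(z)$ is built from $z$ and earlier expressions by the rules of Definition 1. With the data (3), the right side is a $(1-t)$-contraction in $z$, so the Picard approximation in Lemma 3 applies. This covers the paths $z_t=tf(z_t)+(1-t)S_rz_t$ along any given sequence of parameters.

(ii) One may draw the $n$th expression at random from a countable list, with probabilities independent of the data. Apply Theorem 7 to finite convex combinations that approximate the means within $2^{-n}\|u\|$. This gives $\limsup_n\mathbb E\|x_n\|>0$. Since $\|x_n\|\le\|u\|$, the iterates do not converge to the zero even in probability.

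**Example 9.** Both cases of the proof occur among the classical schemes. For $W_n=T^nu$ and for the Cesàro means, $\tau$ is known after the first choice, and $\kappa=1$.

For Halpern's scheme in Lemma 6, with $S=T$, the time $\tau$ is uniform on $\{1,\dots,n+1\}$. On $\{t<\tau\}$ we have $\Pi_t^L=\min\{1,L/(n+1-t)\}$. Hence $a_n(N,L)\le L(1+\log(n+1))/(n+1)$, and $\kappa=0$.

The same alternative gives a result for arbitrary nonsmooth spaces.

**Theorem 10.** *Suppose that a prescribed convex scheme, with the data (3), converges strongly to a point of $F(T)$ for every nonexpansive $T$ on the Hilbert space $\ell_2$ with $F(T)\ne\emptyset$ and every $u$. Let $E$ be any nonsmooth Banach space. Then there are a two-dimensional subspace $C\subset E$, a nonexpansive $T:C\to C$ with $T0=0$, and a point $u\in C$ for which the scheme, with the data (3), does not converge.*

Here $A=B=I-T$ is accretive in $E$ and satisfies the range condition $D(A)=C=R(I+rA)$ for all $r>0$, as in [10, Theorem 11].

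*Proof.* Steps 1–3 take place in a Hilbert space, so the hypothesis forces $\kappa=0$. Take $\varepsilon_k$, $b_k$ and $n_k$ from Step 4.

Choose a unit vector $e\in E$ with distinct norming functionals $\psi_0,\psi_1$. They are linearly independent, so there is $u$ with $\psi_0(u)=0$ and $\psi_1(u)=1$. Let $C=\operatorname{span}\{e,u\}$, and write its elements as $y=xe+hu$. The linear mappings

$$P_iy=\psi_i(y)e=y-h(u-ie),\qquad i=0,1,$$

have norm one. Let $i_k=1$ for odd $k$ and $i_k=0$ for even $k$, and define

$$Ty=y-\sum_{k\ge1}\varepsilon_k(h-b_k)^+(u-i_ke).$$

For $y,y'\in C$ there are numbers $\lambda_k\in[0,\varepsilon_k]$ such that

$$Ty-Ty'=\Big(1-\sum_k\lambda_k\Big)(y-y')+\sum_k\lambda_kP_{i_k}(y-y').$$

Hence $T$ is nonexpansive, and $T0=0$.

The mapping $T$ acts on the coordinate $h$ by $\varphi$. By (7), the coefficient of $e$ in $W(T,u)$ is therefore $\sum_{j\text{ odd}}p_j(W)$. For $W=W_{n_k}$, (19) and (20) show that this coefficient is at least $3/4$ when $k$ is odd and at most $1/4$ when $k$ is even. By Lemma 3, $\{x_n\}$ does not converge. □

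For the norms (4) with an infinitely repeated weight, the differentiability hypothesis of [10] is exactly the condition under which a convergent scheme exists.

**Corollary 11.** *Let $d$ be a bounded sequence of nonnegative numbers in which some value occurs infinitely often. The following are equivalent.*

(i) *Some prescribed convex scheme converges strongly to a common zero for all m-accretive $A,B$ in $E_d$ with $A^{-1}0\cap B^{-1}0\ne\emptyset$, all contractions $f,g,\dots$ on $E_d$, and all initial points.*

(ii) *The norm of $E_d$ is uniformly Gâteaux differentiable.*

(iii) *Either $d=0$ or $\inf_jd_j>0$.*

*Proof.* Lemma 2 shows that (iii) implies (ii). If (ii) holds, apply Lemma 6 to $S=(J_1^A+J_1^B)/2$. By strict convexity, $F(S)=A^{-1}0\cap B^{-1}0$ (see [10, Section 2]). This gives (i).

Suppose that (i) holds and (iii) fails. By Theorem 7, not all $d_j$ are positive. So $d$ has both a zero entry and a positive entry $c$. The corresponding coordinate plane has the nonsmooth norm $(x^2+h^2)^{1/2}+c|h|$. This plane and an infinite-dimensional Hilbert subspace are both ranges of coordinate projections, so nonexpansive mappings on either extend to $E_d$. The scheme in (i) therefore converges to a fixed point in both spaces for all standard data with $F(T)\neq\emptyset$. This contradicts Theorem 10 applied to the plane. □

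**Remark 12.** These results relate to the earlier literature as follows.

(1) Theorem 7 applies to (1), (2) and all the variants in [10, Remark 8], for every choice of parameters. Unlike the counterexamples in [13–16], it also applies to every other scheme satisfying Definition 1. The space is fixed, while the operator depends on the scheme.

(2) Each of the two requirements in Theorem 10 can be met separately. Halpern's scheme converges strongly in Hilbert space [3]. The scheme $x_{n+1}=(x_n+Tx_n)/2$ converges in every finite-dimensional normed space when $F(T)\ne\emptyset$ [20]. No prescribed convex scheme has both properties.

(3) The spaces of Theorem 7 satisfy the hypotheses of [11] and [12]. In them, prescribed convex schemes can achieve weak convergence, and projection methods adapted to the mapping achieve strong convergence. Thus some restriction such as Definition 1 is necessary.

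(4) The proof uses the nonnegativity of the coefficients in (5). We do not know whether Theorem 7 remains true for prescribed coefficients of arbitrary sign, such as those of inertial methods.
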